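# A Short Proof of the Convex-Functional Madiman–Tetali Inequalities, and Two Combinatorial Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Submodularity underlies many of the inequalities that compare a joint entropy with the entropies of subcollections. Madiman and Tetali (2010) bounded a normalized submodular function from above and below by its conditional values along a fractional partition. Jakhar, Kurri, Chillara, and Prabhakaran (2026) deduced versions of these bounds involving a non-decreasing convex or concave function. We give a direct proof of their theorem in full generality. It rests on the classical greedy inequality of Edmonds and Shapley, which involves no conditioning and which we prove in two lines. A single identity then gives the upper and lower bounds together, in both their strong and weak forms. The identity also gives the equality conditions of the weak form for strictly increasing functions and separating families with positive weights. Finally, we recover the same authors' projection inequality and, when its denominators are positive, their bound on the number of edges of a confusability graph.

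## I. Introduction

A real-valued function on the subsets of a finite set is submodular if an element never contributes more to a set than it does to a subset of that set [1]. Matroid ranks and graph cuts have this property. So does the entropy $H(X_S)$ of a subcollection of discrete random variables $X_1,\dots,X_n$, which is why many information inequalities are really statements about set functions.

Two standard examples are Han's inequality [2] and Shearer's lemma [3], [4]. Madiman and Tetali [5] extended both to two-sided bounds for fractional partitions, with a weak form and a strong form that depends on an ordering of the indices. Sason [6] studied Han-type inequalities in which the normalized values pass through a convex function. Jakhar, Kurri, Chillara, and Prabhakaran combined the two directions in [7, Theorem 2], the main general inequality of that paper and the subject of this one. Related equality conditions appear in [8], [9].

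The proof in [7] applies Jensen's inequality to the strong Madiman–Tetali bounds, so its substance lies in those bounds. In [5], each bound is proved by expanding a conditional value with a chain rule and comparing the terms one at a time. This refines the Llewellyn–Radhakrishnan proof of Shearer's lemma [4], which is still the standard one [10]. Balister and Bollobás [11, Theorem 4] condensed the two comparisons, for entropy, into a two-sided estimate for each set. They also gave a second proof by repeatedly uncrossing a multiset of sets [11, Theorems 5 and 6].

The weak form has an older source, the greedy inequality of Edmonds [12] and Shapley [13]. Madiman and Tetali note that the weak form is implicit in cooperative game theory, and they identify the conditioning as their new element [5, Remark 1].

In this work, we observe that the conditioning needs no argument of its own. Our contributions are the following.

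- We prove [7, Theorem 2] under its original hypotheses, starting from the definition of submodularity (Theorem 1). The conditional chain rule and both term-by-term comparisons are replaced by one unconditional inequality, and both parts of the theorem are read off from one identity.
- We obtain the weak form [7, Corollary 1] from the same identity (Corollary 1). For strictly increasing functions and separating families with positive weights, we also obtain its equality conditions, without the equality theorem of [8] or the stability estimate behind it.
- We derive the projection inequality of [7] and, when its denominators are positive, the edge bound of [7], in a few lines each (Theorems 2 and 3).

The ingredients are classical. The greedy inequality and its inductive proof are textbook material [14, Chapter 44], as is the closure of tight sets under unions and intersections [1]. A supporting line is the usual way to prove Jensen's inequality. The fact that each conditional value in the strong form involves an initial segment of the indices was used in the uncrossing proof of [11]. What we add is the combination of these facts in (6) and (7) below, which shortens an already elementary argument.

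## II. Preliminaries

*Notation:* Let $[i:j]=\{i,\dots,j\}$, with $[1:0]=\emptyset$, and fix $n\ge1$. A *prefix* is a set $[1:k]$ with $0\le k\le n$. Complements are taken in $[1:n]$. For nonempty $S\subseteq[1:n]$, put
$$
{<}S=[1:\min S-1],\qquad {>}S=[\max S+1:n].
$$
For numbers $a_1,\dots,a_n$, write $a(S)=\sum_{i\in S}a_i$. Throughout, $\mathcal F$ is a finite family of nonempty subsets of $[1:n]$, possibly with repetitions.

**Definition 1** (Submodularity). A function $f:2^{[1:n]}\to\mathbb R$ is *submodular* if
$$
f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq[1:n]. \tag{1}
$$
It is *supermodular* if the reverse inequality always holds, and *modular* if equality always holds. We abbreviate $f(S\cup T)-f(T)$ to $f(S\mid T)$.

**Definition 2** (Fractional Partition, Covering, Packing). A weighting $\gamma:\mathcal F\to[0,\infty)$ is a *fractional partition* if $\sum_{S\ni i}\gamma(S)=1$ for every $i\in[1:n]$. It is a *fractional covering* if all these sums are at least $1$, and a *fractional packing* if they are all at most $1$.

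We need one fact about real functions. A convex function $g:\mathbb R\to\mathbb R$ has a *supporting line* at every point $c$, that is, an affine function $L(t)=\lambda t+\mu$ with $L(c)=g(c)$ and $L\le g$. The same holds for concave $g$, with $L\ge g$.

In the convex case $\lambda\ge g(c)-g(c-1)$, and in the concave case $\lambda\ge g(c+1)-g(c)$. Hence $\lambda\ge0$ if $g$ is non-decreasing, and $\lambda>0$ if $g$ is strictly increasing.

## III. Generalized Information Inequalities via a Single Identity

**Theorem 1** ([7, Theorem 2]). *Suppose that $f:2^{[1:n]}\to\mathbb R$ is submodular with $f(\emptyset)=0$, that $\gamma$ is a fractional partition on $\mathcal F$, and that $g:\mathbb R\to\mathbb R$ is non-decreasing.*

*1) For convex $g$,*
$$
g\left(\frac{f([1:n])}{n}\right)\le\sum_{S\in\mathcal F}\frac{\gamma(S)|S|}{n}\,g\left(\frac{f(S\mid{<}S)}{|S|}\right). \tag{2}
$$

*2) For concave $g$,*
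$$
g\left(\frac{f([1:n])}{n}\right)\ge\sum_{S\in\mathcal F}\frac{\gamma(S)|S|}{n}\,g\left(\frac{f(S\mid S^{\mathrm c}\setminus{>}S)}{|S|}\right). \tag{3}
$$

**Remark 1.** The case $g(t)=t$ is the strong Madiman–Tetali inequality [5, Theorem I], which is therefore proved here as well. Applying Theorem 1 to $-f$ and $t\mapsto g(-t)$ gives (2) and (3) for supermodular $f$ and non-increasing $g$.

**Remark 2.** If $0\le f([1:1])\le\dots\le f([1:n])$, the argument extends to fractional coverings and packings. See Appendix A.

*Proof of Theorem 1.* Put
$$
a_i=f([1:i])-f([1:i-1]),\qquad h(A)=f(A)-a(A). \tag{4}
$$
Then $h$ is submodular and vanishes on every prefix. If $A$ has largest element $k$, then $A$ and $[1:k-1]$ have union $[1:k]$ and intersection $A\setminus\{k\}$. So (1) gives $h(A)\ge h(A\setminus\{k\})$, and repeating this until the set is empty shows that
$$
h(A)\ge0\qquad\text{for all }A\subseteq[1:n]. \tag{5}
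$$

By the definition of $h$, any disjoint $S$ and $T$ satisfy
$$
f(S\mid T)=a(S)+h(S\cup T)-h(T). \tag{6}
$$
Let $L(t)=\lambda t+\mu$ be a supporting line of $g$ at $c=f([1:n])/n$, so that $\lambda\ge0$. Since $\gamma$ is a fractional partition,
$$
\sum_{S\in\mathcal F}\gamma(S)\big(\lambda a(S)+\mu|S|\big)=\sum_{i=1}^n(\lambda a_i+\mu)=nL(c).
$$
Hence, for any choice of sets $T_S\subseteq S^{\mathrm c}$, (6) gives
$$
\sum_{S\in\mathcal F}\frac{\gamma(S)|S|}{n}\,L\left(\frac{f(S\mid T_S)}{|S|}\right)=L(c)+\frac{\lambda}{n}\sum_{S\in\mathcal F}\gamma(S)\big(h(S\cup T_S)-h(T_S)\big). \tag{7}
$$

In part 1), $T_S={<}S$ is a prefix, so by (5) the right side of (7) is at least $L(c)=g(c)$. Since $g\ge L$, this proves (2).

In part 2), $S\cup T_S=[1:\max S]$ is a prefix, so by (5) the right side is at most $g(c)$. Since $g\le L$, this proves (3). $\square$

**Remark 3.** Inequality (5) is the greedy inequality of [12], [13], and it is our only use of submodularity. The shortest earlier route we know starts from the same numbers $a_i$. It proves the two estimates
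$$
f(S\mid S^{\mathrm c}\setminus{>}S)\le a(S)\qquad\text{and}\qquad a(S)\le f(S\mid{<}S)
$$
separately, each from a conditional chain rule and the monotonicity of conditioning [5], [11, Theorem 4]. It then sums each estimate, normalizes the weights, and applies Jensen's inequality [7]. By (6), the two estimates are the single statement $h\ge0$, evaluated at $S^{\mathrm c}\setminus{>}S$ and at $S\cup{<}S$.

The uncrossing proof in [11] also treats both bounds at once. However, it needs a termination argument and an identification of the final multiset, and real weights require a further reduction to integer multiplicities. None of these steps arises here.

**Remark 4.** Every instance of (5) that we substitute into (7) is itself a special case of the theorem. Indeed, (7) holds for any set function with $f(\emptyset)=0$. Take $g(t)=t$ and partition $[1:n]$ into a set $S$ and singletons. The singletons contribute nothing to the last sum in (7). So (2) says exactly that $h(S\cup{<}S)\ge0$, and (3) says exactly that $h(S^{\mathrm c}\setminus{>}S)\ge0$.

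Other choices of $T_S$ in (7) give the weak form. Call $\mathcal F$ *separating* if, for any two distinct indices, some member of $\mathcal F$ contains exactly one of them.

**Corollary 1** ([7, Corollary 1]). *Let $f$, $\gamma$, and $g$ be as in Theorem 1.*

*1) For convex $g$,*
$$
g\left(\frac{f([1:n])}{n}\right)\le\sum_{S\in\mathcal F}\frac{\gamma(S)|S|}{n}\,g\left(\frac{f(S)}{|S|}\right). \tag{8}
$$

*2) For concave $g$,*
$$
g\left(\frac{f([1:n])}{n}\right)\ge\sum_{S\in\mathcal F}\frac{\gamma(S)|S|}{n}\,g\left(\frac{f(S\mid S^{\mathrm c})}{|S|}\right). \tag{9}
$$

*Suppose also that $g$ is strictly increasing, $\mathcal F$ is separating, and every $\gamma(S)$ is positive. Then, in either part, equality holds if and only if $f$ is modular and $g$ is affine on an interval containing all its arguments on the right side.*

**Remark 5.** Separation and positivity are standing assumptions in [8]. The equality statement in [7] relies on [8] but does not repeat them. Separation cannot be omitted: if $\mathcal F$ consists of $[1:n]$ alone, equality holds for every $f$.

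**Remark 6.** The same method gives the equality case of the strong form of Han's inequality. Let $\mathcal F$ consist of all $k$-element sets, with equal weights and $2\le k\le n-1$, and let $g(t)=t$. Then equality holds in (2) if and only if $B\mapsto f(B\mid\{1\})$ is modular on the subsets of $[2:n]$. For entropy, this is [9, Corollary 2]. Appendix C gives the proof.

*Proof Sketch of Corollary 1.* Take $T_S=\emptyset$ or $T_S=S^{\mathrm c}$ in (7). Equality forces $h$ to vanish on all members of $\mathcal F$, or on all their complements. The zeros of $h$ are closed under unions and intersections, so separation forces $h\equiv0$. The complete proof is in Appendix B. $\square$

## IV. Two Combinatorial Consequences

The two counting results of [7] also follow directly from (5). We keep the random variables and counting estimates used in [4], [6], [7], and replace only the appeals to the Madiman–Tetali and Shearer inequalities.

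Let $X=(X_1,\dots,X_n)$ be uniform on a nonempty finite set $V\subset\mathbb R^n$. The function $f(A)=H(X_A)$ is submodular and non-decreasing, with $f(\emptyset)=0$ [1]. The numbers in (4) are therefore nonnegative and sum to $\log|V|$. By (5) and (6),
$$
H(X_S\mid X_{S^{\mathrm c}})\le a(S)\le H(X_S). \tag{10}
$$

### A. A Projection Inequality with a Slice

The following is [7, Theorems 3 and 4]. As noted in [9], it is the finite form of an inequality in the journal version of [11].

**Theorem 2.** *Let $n\ge2$ and let $V\subset\mathbb R^n$ be finite and nonempty. Let $N_{-i}$ be the size of the projection of $V$ that omits coordinate $i$. Let $N^*$ be the largest number of points of $V$ with a common first coordinate. Then*
$$
|V|^{n-1}\le N^*\prod_{i=2}^nN_{-i}.
$$

*Proof.* Entropy is at most the logarithm of the support size. For $i\ge2$, (10) therefore gives
$$
\log|V|-a_i\le H(X_{\{i\}^{\mathrm c}})\le\log N_{-i}.
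$$
Also, $\log|V|-a_1=H(X_{[2:n]}\mid X_1)\le\log N^*$. Add these $n$ inequalities and exponentiate. $\square$

### B. Edges of a Confusability Graph

Let $V\subseteq\{-1,1\}^n$ be nonempty, and let $\bar x^{(S)}$ be the vector $x$ with its coordinates in $S$ negated. The simple graph $G$ on $V$ joins $x$ to $\bar x^{(S)}$ whenever both lie in $V$ and $S\in\mathcal F$.

Let $N_S(x)$ count the points of $V$ that agree with $x$ outside $S$. Let $\mathcal F_d$ consist of the members of $\mathcal F$ of size $d$, and put
$$
r=\max_{S\in\mathcal F}|S|,\qquad t_d=\min_{i\in[1:n]}\big|\{S\in\mathcal F_d:i\notin S\}\big|.
$$

**Theorem 3** ([7, Theorem 5]). *For each $d\in[1:r]$, let $m_d>\ell_d\ge1$. Suppose that, for all $S\in\mathcal F_d$ and $x\in V$, we have $N_S(x)\ge m_d$ if $\bar x^{(S)}\in V$, and $N_S(x)\ge\ell_d$ otherwise. Then*
$$
|E(G)|\le\sum_{d=1}^r\frac{|V|\big((|\mathcal F_d|-t_d)\log|V|-|\mathcal F_d|\log\ell_d\big)}{2\log(m_d/\ell_d)}.
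$$

**Remark 7.** The values $m_d=2$ and $\ell_d=1$ are always allowed. The condition $m_d>\ell_d$ is not stated in [7], but the division by $\log(m_d/\ell_d)$ there requires it. The corresponding condition is explicit in [9, Theorem 8].

*Proof of Theorem 3.* Let $e_d$ be the number of edges whose ends differ in $d$ coordinates. At least $2e_d$ pairs $(S,x)\in\mathcal F_d\times V$ have $\bar x^{(S)}\in V$. Since $H(X_S\mid X_{S^{\mathrm c}})=\frac1{|V|}\sum_{x\in V}\log N_S(x)$, we get from (10) that
$$
\begin{aligned}
|\mathcal F_d|\log\ell_d+\frac{2e_d}{|V|}\log\frac{m_d}{\ell_d}
&\le\sum_{S\in\mathcal F_d}H(X_S\mid X_{S^{\mathrm c}})\\
&\le\sum_{S\in\mathcal F_d}a(S)\le(|\mathcal F_d|-t_d)\log|V|.
\end{aligned}
$$
The last step holds because each $a_i$ is nonnegative and occurs at most $|\mathcal F_d|-t_d$ times. Solve for $e_d$ and sum over $d$. $\square$

## Appendix A: Fractional Coverings and Packings

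**Theorem 4** ([7, Theorem 6]). *Let $f$ and $g$ be as in Theorem 1, and suppose that $0\le f([1:1])\le\dots\le f([1:n])$. Let $\gamma:\mathcal F\to[0,\infty)$ satisfy $W=\sum_S\gamma(S)|S|>0$. If the denominators $n$ in (2) and (3) are replaced by $W$, then part 1) of Theorem 1 holds when $\gamma$ is a fractional covering, and part 2) holds when $\gamma$ is a fractional packing.*

*Proof.* Take the supporting line at $c=f([1:n])/W$, and put $d_i=\sum_{S\ni i}\gamma(S)$. Then
$$
\sum_{S\in\mathcal F}\gamma(S)\big(\lambda a(S)+\mu|S|\big)=WL(c)+\lambda\sum_{i=1}^n(d_i-1)a_i.
$$
So (7) holds with denominators $W$ and the extra term $\frac{\lambda}{W}\sum_i(d_i-1)a_i$ on the right. Every $a_i$ is nonnegative, so this term is nonnegative for a covering and nonpositive for a packing. The last two paragraphs of the proof of Theorem 1 now apply unchanged. $\square$

The monotonicity hypothesis in [7] must be read as including $f(\{1\})\ge0$, as above. Otherwise $n=1$, $f(\{1\})=-1$, $\gamma(\{1\})=2$, and $g(t)=t$ would give $-\tfrac12\le-1$.

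## Appendix B: Proof of Corollary 1

In part 1), put $T_S=\emptyset$ and $A_S=S$. In part 2), put $T_S=A_S=S^{\mathrm c}$. Write $u_S=f(S\mid T_S)/|S|$. Since $h(\emptyset)=h([1:n])=0$, identity (7) shows that the slack in (8), or in (9), equals
$$
\sum_{S\in\mathcal F}\frac{\gamma(S)}{n}\Big(|S|\,\big|g(u_S)-L(u_S)\big|+\lambda h(A_S)\Big). \tag{11}
$$
This is nonnegative by (5), which proves both inequalities.

*Necessity of the equality conditions.* Under the additional hypotheses, $\lambda>0$ and every $\gamma(S)>0$. If (11) vanishes, then $g(u_S)=L(u_S)$ and $h(A_S)=0$ for every $S\in\mathcal F$. The function $|g-L|$ is convex and nonnegative, so its zeros form an interval. This interval contains every $u_S$, and $g$ is affine on it.

If $h(A)=h(B)=0$, then (1) and (5) force $h(A\cup B)=h(A\cap B)=0$. Thus the zeros of $h$ are closed under unions and intersections.

Fix $i\ne j$. The members containing $i$ but not $j$ have the same total weight as those containing $j$ but not $i$, namely $1-\sum_{S\supseteq\{i,j\}}\gamma(S)$. By separation and positivity, this weight is positive. So, in either part, some $A_S$ contains $i$ but not $j$.

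It follows that $\{i\}$ is the intersection of the sets $A_S$ containing $i$ with the prefix $[1:n]$, and hence $h(\{i\})=0$. Taking unions gives $h\equiv0$, so $f$ is modular.

*Sufficiency.* If $f$ is modular, then $a_i=f(\{i\})$ and $h\equiv0$. The derivation of (7) is valid for every affine function $L$. The choices $L\equiv1$ and $L(t)=t$ show that the weights $\gamma(S)|S|/n$ sum to $1$ and that the weighted mean of the $u_S$ is $c$. If $g$ is affine on an interval containing the $u_S$, the weighted mean of the $g(u_S)$ is therefore $g(c)$. $\square$

## Appendix C: Details of Remark 6

By (5) and (7), equality holds if and only if $h(S\cup{<}S)=0$ for every $k$-element set $S$. We claim that this is equivalent to $h$ vanishing on all sets that contain $1$. One direction holds because every set $S\cup{<}S$ contains $1$.

For the other direction, note that $S\cup{<}S=S$ when $1\in S$. Since $2\le k\le n-1$, for each $i\ge2$ the $k$-element sets containing $1$ and $i$ have intersection $\{1,i\}$. The closure property in Appendix B gives $h(\{1,i\})=0$. Taking unions, and recalling that $h(\{1\})=0$, proves the claim.

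By (6), the condition in the claim says that $f(B\mid\{1\})=a(B)$ for all $B\subseteq[2:n]$. This makes $B\mapsto f(B\mid\{1\})$ modular. Conversely, if that function is modular, then for $i\ge2$,
$$
a_i=f([2:i]\mid\{1\})-f([2:i-1]\mid\{1\})=f(\{i\}\mid\{1\}),
$$
and so $f(B\mid\{1\})=a(B)$ for all $B\subseteq[2:n]$. $\square$
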